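\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\begin{document}

\title{The Price of Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We measure what is lost when segmentations are required to be nested. Suppose that the goodness-of-fit term is $h$-increasing and does not grow under refinement. Then every digital image admits one pyramid whose levels match the fit of \emph{every} partition, with frontiers at most $e=2.718\ldots$ times longer, up to an additive constant independent of the resolution. The same holds in the Euclidean square for the piecewise constant model of Mumford and Shah. The factor $e$ is optimal for this model, even if all cuts of a hierarchy are allowed. Without $h$-increasingness, the optimal factor for the levels of a digital pyramid is $4$.
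\end{abstract}

\section{Introduction}

This paper starts from the theory of minimum cuts of J.~Serra and B.~R.~Kiran \cite{SK12,KS14}, which builds on the scale-sets of L.~Guigues \cite{GCL06} and on the prunings of Ph.~Salembier and L.~Garrido \cite{SG00}. In that theory a hierarchy of partitions is given. An axiom, $h$-increasingness, allows one to find its best cut in one pass, and a further axiom makes the best cuts nested as the scale varies. The energy, however, is defined on all partitions, and the hierarchy is only a means of minimizing it. Two problems follow:

\begin{enumerate}
\item does there always exist a hierarchy whose best cuts are close to the unconstrained minima, at all scales together?
\item if so, what is the exact loss, and which property of the energy governs it?
\end{enumerate}

Hierarchies are usually built by merging regions \cite{KLM94,GCL06}. J.-H.~Pruvot and L.~Brun \cite{PB07} showed by experiment that the way of merging affects the energy of the best cuts, and the braids of \cite{KS15} were introduced to enlarge the search space. We know of no published answer to either problem for image segmentation.

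The closest results concern clustering. M.~Chrobak, C.~Kenyon, J.~Noga and N.~Young \cite{CKNY08} proved that nested sets of medians can match the cost of every optimal set while being $4$ times larger, and that $4$ is optimal. For \emph{random} nested sets, the optimal factor in expectation is $e$. Their tool is the online bidding problem (see \cite{LNRW10,AR22} for other prices of hierarchy). Their upper bounds carry over at once to partitions, by overlaying frontiers. One would therefore expect $4$ to be the answer for a single pyramid.

We show that the answer is $e$, and that $h$-increasingness is what brings it down from $4$. Let $D$ be a goodness-of-fit term and $L$ the length of the frontiers. Assume that $D$ is $h$-increasing and does not grow under refinement. In the Euclidean case we add two regularity conditions, which the piecewise constant Mumford and Shah model satisfies. Theorem \ref{main} provides one deterministic pyramid such that every partition $\pi$ is matched by a level $\sigma$ with
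\[
D(\sigma)\leq D(\pi),\qquad L(\sigma)\leq\max\{e\,L(\pi),\,CW\}.
\]
Here $C$ is an absolute constant and $W$ is the width of the space, at most $2$ for an image of the unit square. Theorem \ref{sharp} shows that $e$ cannot be lowered for that model, whatever hierarchy and cuts are used. These are existence results: the constant $C$ is very large, and no efficient algorithm is claimed.

Section 3 turns random pyramids into deterministic ones. It applies the Borsuk--Ulam theorem in the manner of necklace splitting and consensus halving \cite{AW86,SS03}. Section 4 proves Theorem \ref{main}, and shows that $4$ comes back without $h$-increasingness. Section 5 treats the Mumford and Shah energy, and Section 6 vector data.

\section{Partitions, lengths and fidelities (reminder)}

We write $\pi\leq\pi'$ when the partition $\pi$ of the space $E$ is finer than $\pi'$. The \emph{overlay} $\pi\wedge\pi'$ is their coarsest common refinement. A partial partition is a partition of a subset of $E$, its support. The trace of $\pi$ on a set $P$ is denoted by $\pi|_P$, and $\sqcup$ joins partial partitions of disjoint supports. Two kinds of spaces are considered.

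\medskip
\emph{Digital spaces.} Here $E=\{1,\dots,n\}$, and each pair of pixels has a weight $w_{xy}\geq0$. The length $L(\pi)$ is the total weight of the pairs separated by $\pi$. The \emph{width} is
\[
W=\max_i\sum_{x\leq i<y}w_{xy}.
\]
The \emph{$N\times N$ grid} divides the unit square into pixels, read row by row, with weight $1/N$ between $4$-neighbours. Then $L$ is the usual length and $W\leq2$ for all $N$.

\medskip
\emph{The Euclidean square.} Here $E=(0,1)^2$ and $W=\sqrt2$. The area of $S$ is $|S|$, and sets are identified up to null area. A partition is a Caccioppoli partition: it has finitely or countably many classes, whose perimeters have a finite sum. Its frontier $K(\pi)$ is the union of the reduced boundaries $\partial^*S\cap E$ of its classes. The length $L(\pi)$ of $K(\pi)$ is half the sum of the perimeters of the classes in $E$. We use the following classical facts \cite[Chapter 3 and Section 4.4]{AFP00}. Up to null length, $K(\pi\wedge\pi')=K(\pi)\cup K(\pi')$. A union $B$ of classes of $\pi$ has finite perimeter, and $\partial^*B\cap E\subseteq K(\pi)$ up to null length. Finally, a sequence of partitions of length at most $x$, with classes ranked by decreasing area, has a subsequence whose classes converge in area to those of a partition of length at most $x$.

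\medskip
In both cases $L$ increases under refinement, and $L(\pi\wedge\pi')\leq L(\pi)+L(\pi')$.

A \emph{hierarchy} $H$ is a family of subsets of $E$, containing $E$, any two of which are nested or disjoint. A \emph{cut} of $H$ is a partition of $E$ with classes in $H$. A \emph{pyramid} is a sequence of finer and finer partitions, called its \emph{levels}; one may always put $\{E\}$ at its top. The classes of a pyramid form a hierarchy, of which the levels are particular cuts.

\begin{definition}\label{fid}
A \emph{fidelity} is a function $D$, from the partial partitions to $\mathbb{R}^+$, such that
\begin{itemize}
\item[i)] $D$ is $h$-increasing \cite{SK12}: if $\pi_1,\pi_2$ have the same support, disjoint from that of $\pi_0$, then
\[
D(\pi_1)\leq D(\pi_2)\ \Rightarrow\ D(\pi_1\sqcup\pi_0)\leq D(\pi_2\sqcup\pi_0);
\]
\item[ii)] for partitions of $E$, $\pi\leq\pi'$ implies $D(\pi)\leq D(\pi')$.
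\end{itemize}
In the Euclidean square we also require that
\begin{itemize}
\item[iii)] for all partitions $\alpha,\beta$, the value $D(\alpha|_P\sqcup\beta|_{E\setminus P})$ is continuous in $P$ for the distance $|P\triangle P'|$, when $P$ runs over the finite unions of strips of a given direction;
\item[iv)] for each $x\geq0$, $D$ has a minimum over the partitions of length at most $x$.
\end{itemize}
\end{definition}

The basic example is that of Mumford and Shah \cite{MS89}. For a scalar or vector image $f\in L^2(E)$, put
\begin{equation}\label{MS}
D(\pi)=\sum_{S\in\pi}d(S),\qquad d(S)=\min_c\int_S|f-c|^2 .
\end{equation}
Axioms i) and ii) are clear. The term $d(S)$ is continuous in $S$ and bounded by $\int_S|f|^2$. Hence iii) follows by dominated convergence, and iv) by compactness and Fatou's lemma. On the grid we use (\ref{MS}) with $f$ constant on each pixel.

Additivity is not required. In a digital space, the largest amplitude of $f$ over the classes, which underlies \cite{Soi08}, is a fidelity composed by supremum.

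\section{Patchworks of partitions}

\subsection{Halving and $h$-increasingness}

Let $P,Q$ be disjoint subsets of $E$. The \emph{patchwork} of two partitions $\alpha,\beta$ is
\[
[\alpha,\beta]=\alpha|_P\sqcup\beta|_Q\sqcup\zeta,
\]
where $\zeta$ divides the remaining pixels into singletons. In the Euclidean square, $P$ and $Q$ will be complementary finite unions of strips, and $\zeta$ is absent. Clearly
\begin{equation}\label{mono}
\alpha\leq\alpha',\ \beta\leq\beta'\ \Rightarrow\ [\alpha,\beta]\leq[\alpha',\beta'],\qquad\text{and}\qquad[\gamma,\gamma]\leq\gamma .
\end{equation}
The next result says that one patchwork can replace the toss of a coin for many pairs at once.

\begin{proposition}\label{halving}
Let $D$ be a fidelity, and let $(\alpha_i,\beta_i)$, $1\leq i\leq k$, be pairs of partitions. There exist $P,Q$ such that, for every $i$,
\begin{align*}
D([\alpha_i,\beta_i])&\leq\max\{D(\alpha_i),D(\beta_i)\},\\
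L([\alpha_i,\beta_i])&\leq\tfrac12\big(L(\alpha_i)+L(\beta_i)\big)+4kW,
\end{align*}
and such that $L([\gamma,\gamma])\leq L(\gamma)+4kW$ for every partition $\gamma$.
\end{proposition}

\begin{proof}
We first attach a segment to $E$. In the digital case it is $[0,n]$, where pixel $x$ occupies $[x-1,x]$. In the Euclidean case, only countably many lines meet one of the $K(\alpha_i)$, $K(\beta_i)$ in a set of positive length. We choose a direction which is that of none of these lines, and project $E$ along it.

A point $\xi$ of the unit sphere $\mathbb{S}^{2k}\subset\mathbb{R}^{2k+1}$ divides the segment into $2k+1$ consecutive intervals, of lengths proportional to the $\xi_j^2$. Give the $j$-th interval the sign of $\xi_j$. In the Euclidean case, $P(\xi)$ and $Q(\xi)$ are the unions of the positive and of the negative open strips. In the digital case, $P(\xi)$ (resp.\ $Q(\xi)$) consists of the pixels whose positive (resp.\ negative) part has length $1$. Changing $\xi$ into $-\xi$ exchanges $P$ and $Q$.

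Let $L_P(\alpha)$ be the length of the frontier of $\alpha$ inside $P$; in the digital case, we count the pairs with both pixels in $P$. For all $\alpha,\beta,\xi$ we have
\begin{equation}\label{seams}
L([\alpha,\beta])\leq L_P(\alpha)+L_Q(\beta)+4kW .
\end{equation}
In the Euclidean case, we add at most $2k$ lines, of length at most $W$ each. In the digital case, call $x$ a seam when $x$ and $x+1$ are neither both in $P$ nor both in $Q$. A seam is at distance less than $1$ from one of the $2k$ division points, so there are at most $4k$ seams. A pair contained neither in $P$ nor in $Q$ straddles a seam, and (\ref{seams}) follows. This already gives the statement about $\gamma$.

Consider now $2k$ functions $g$ on the sphere, each with a threshold $c$:
\begin{align*}
g(\xi)&=L_P(\alpha_i)+L_Q(\beta_i), & c&=\tfrac12\big(L(\alpha_i)+L(\beta_i)\big),\\
g(\xi)&=D([\alpha_i,\beta_i]), & c&=\max\{D(\alpha_i),D(\beta_i)\}.
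\end{align*}
We claim that each of them satisfies
\begin{equation}\label{anti}
\min\{g(\xi),g(-\xi)\}\leq c .
\end{equation}
For the lengths, $g(\xi)+g(-\xi)\leq2c$. For the fidelities, suppose that $D(\alpha_i|_P)\leq D(\beta_i|_P)$. Then axioms i) and ii) give
\[
g(\xi)=D(\alpha_i|_P\sqcup\beta_i|_Q\sqcup\zeta)\leq D(\beta_i|_P\sqcup\beta_i|_Q\sqcup\zeta)\leq D(\beta_i).
\]
In the opposite case they give $g(-\xi)=D(\beta_i|_P\sqcup\alpha_i|_Q\sqcup\zeta)\leq D(\alpha_i)$.

We associate with each $g$ an odd continuous function $\tilde g$ which vanishes only at points where $g\leq c$. In the Euclidean case $g$ is continuous, by iii) and by the choice of the direction. In view of (\ref{anti}), we can take $\tilde g(\xi)=g(\xi)-g(-\xi)$.

In the digital case, the lengths of the positive and negative parts of each pixel are continuous in $\xi$. Hence $P(\xi')\subseteq P(\xi)$ and $Q(\xi')\subseteq Q(\xi)$ for all $\xi'$ near $\xi$. The patchworks at $\xi'$ then refine those at $\xi$, and $g(\xi')\leq g(\xi)$ for both kinds of $g$. Thus $B=\{g>c\}$ is closed, and by (\ref{anti}) it is disjoint from $-B$. We take $\tilde g(\xi)=\operatorname{dist}(\xi,B)-\operatorname{dist}(-\xi,B)$, which is negative on $B$, or $\tilde g=0$ if $B$ is empty.

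By the Borsuk--Ulam theorem, an odd continuous map from $\mathbb{S}^{2k}$ to $\mathbb{R}^{2k}$ has a zero. At a common zero of the $\tilde g$, all inequalities $g\leq c$ hold, and (\ref{seams}) concludes.
\end{proof}

\subsection{From random pyramids to deterministic ones}

Consider a pyramid $(\sigma_t)$, indexed by an increasing sequence of numbers $t$, which depends on a sequence of independent fair bits. We say that it has \emph{finite memory} when each $\sigma_t$ is a function of a finite set $I_t$ of bits, and each bit belongs to finitely many $I_t$. Put
\[
\bar I_t=\bigcup_{s\leq t}I_s,\qquad k_i=\sum_{t\,:\,i\in I_t}2^{\operatorname{card}I_t}.
\]

\begin{proposition}\label{purify}
Let $D$ be a fidelity and $(\sigma_t)$ a random pyramid of finite memory. There exists a deterministic pyramid $(\sigma_t^*)$ such that, for all $t$,
\[
D(\sigma^*_t)\leq\max D(\sigma_t),\qquad L(\sigma^*_t)\leq\mathbb{E}\,L(\sigma_t)+4W\sum_{i\in\bar I_t}k_i ,
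\]
where the maximum is over the values of the bits.
\end{proposition}

\begin{proof}
We eliminate the bits one after the other. To eliminate bit $i$, let $\sigma_t^0$ and $\sigma_t^1$ be the current level $t$ when this bit is set to $0$ and to $1$. Form the pairs $(\sigma_t^0,\sigma_t^1)$ for all $t$ such that $i\in I_t$, and for all values of the other bits of $I_t$. There are at most $k_i$ pairs, and Proposition \ref{halving} provides sets $P,Q$ for them. Replace $\sigma_t$ by $[\sigma_t^0,\sigma_t^1]$ whenever $i\in\bar I_t$, and keep the other levels.

The new family no longer depends on bit $i$, and its level $t$ still depends on $I_t$ only. The value $\max D(\sigma_t)$ has not increased. The mean length has increased by at most $4Wk_i$, and only if $i\in\bar I_t$. (For $i\in\bar I_t\setminus I_t$, the patchwork has the form $[\gamma,\gamma]$.)

The new family is a pyramid. Indeed, let $s<t$. If both levels are replaced, use the first part of (\ref{mono}). If only level $t$ is replaced, then $\sigma_s$ does not depend on bit $i$, and $[\sigma_t^0,\sigma_t^1]\leq[\sigma_s,\sigma_s]\leq\sigma_s$.

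Each level is replaced finitely many times. Its final value is $\sigma^*_t$.
\end{proof}

\subsection{A pedagogical example}\label{example}

Take a digital space with $W>0$, an integer $m=2^r$, and $\theta=1+1/m$. Let $\pi_p$ minimize $D$ under the constraint $L\leq W\theta^p$. Draw a phase $V$ uniformly modulo $m$. Let $\sigma_t$ be the overlay of the $\pi_p$ such that $0\leq p<t+m$ and $p\equiv V$. Here $t=0,\dots,t_1$, where $W\theta^{t_1}$ exceeds all lengths.

One of these indices $p$ is at least $t$, so that $D(\sigma_t)\leq D(\pi_t)$. Moreover
\[
\mathbb{E}\,L(\sigma_t)\leq\frac Wm\sum_{0\leq p<t+m}\theta^p\leq W\theta^{t+m}.
\]
By Proposition \ref{purify}, one pyramid matches the fidelity of every $\pi$ with a length at most
\[
(1+1/m)^{m+1}\max\{L(\pi),W\}+4rm(t_1+1)W .
\]
For $m=1$ this is the classical doubling. It gives $4\max\{L(\pi),W\}$ and needs axiom ii) only. For $m=2$ the factor is already $27/8$, and it tends to $e$. But the additive term grows with $m$ and with the resolution. The next section removes both defects.

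\section{Pyramids of factor $e$}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For every fidelity $D$ on a digital space or on the Euclidean square, there exists a pyramid such that, for every partition $\pi$ of $E$, some level $\sigma$ satisfies
\begin{equation}\label{match}
D(\sigma)\leq D(\pi)\qquad\text{and}\qquad L(\sigma)\leq\max\{e\,L(\pi),\,CW\}.
\end{equation}
\end{theorem}

Two changes are made to the example. First, the phase drifts slowly along the scales, so that each bit is eventually forgotten. Second, the lengths grow like $\sqrt s\,e^s$ instead of geometrically. This leaves a margin below $e$, which pays for the drift and for the seams.

\begin{proof}
If $W=0$, all lengths vanish and the partition into singletons suffices. Otherwise we divide $L$ by $W$ and assume $W=1$. Below, $s_0$ is a large absolute integer, and all $O(\cdot)$ and $o(\cdot)$ estimates are uniform in $E$, $D$ and the random bits.

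\medskip
\emph{1/ Reference partitions.} Put
\[
F(s)=\sqrt s\,e^s,\qquad G=\{s\geq s_0:\ s^4\in\mathbb{N}\}.
\]
For $s\in G$, let $\pi_s$ minimize $D$ under the constraint $L\leq F(s)$. Thus $D(\pi_s)$ is non-increasing in $s$. For $u\geq s_0$, let $\hat u$ be the least element of $G$ not less than $u$. The gaps of $G$ near $u$ are $O(u^{-3})$, so that $F(\hat u)\leq(1+O(u^{-3}))F(u)$.

\medskip
\emph{2/ A drifting clock.} For $j\geq0$, let $T_j=\exp(\exp j)$, and let $m_j$ be the least power of $2$ not less than $T_{j+2}^3$. Using disjoint sets of bits, draw $V_j$ uniformly in $\{0,1/m_j,\dots,1-1/m_j\}$. Let $U_j\in[0,1)$ be congruent to $V_{j+1}-V_j$ modulo $1$. As $m_j$ divides $m_{j+1}$, the variable $U_j$ is independent of $(V_0,\dots,V_j)$. Hence $V_j,U_j,U_{j+1}$ are independent.

Fix a smooth non-decreasing function $\rho$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $s\geq e$, define
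\[
\psi(s)=s+V_0+\sum_{j\geq0}U_j\,\rho(\ln\ln s-j).
\]
At each point, at most one term of the sum has non-zero derivatives. Therefore
\begin{equation}\label{clock}
1\leq\psi'(s)\leq1+O\Big(\frac1{s\ln s}\Big),\qquad\psi''(s)=O\Big(\frac1{s^2\ln s}\Big).
\end{equation}
On $[T_j,T_{j+2}]$ the sum telescopes modulo $1$:
\begin{equation}\label{forget}
\psi(s)\equiv s+V_j+U_j\,\rho(\ln\ln s-j)+U_{j+1}\,\rho(\ln\ln s-j-1).
\end{equation}

\medskip
\emph{3/ The random pyramid.} Call \emph{tick} a number $u\geq s_0$ such that $\psi(u)$ is an integer. For $t\in G$, let $\sigma_t$ be the overlay of
\begin{itemize}
\item all $\pi_s$ with $s\in G$ and $s\leq t/2$;
\item all $\pi_{\hat u}$, where $u$ is a tick and $\psi(u)<\psi(t)+1$.
\end{itemize}
Both families grow with $t$, so that $(\sigma_t)$ is a pyramid. One of these ticks is at least $t$, whence always
\begin{equation}\label{fit}
D(\sigma_t)\leq D(\pi_t).
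\end{equation}

The ticks involved are less than $t+1$, by (\ref{clock}). Those below $t/2-1$ add nothing to the first family. Hence $\sigma_t$ depends only on $\psi$ modulo $1$ in the window $[t/2-1,t+1]$. Define $j=j(t)$ by $T_j\leq t/2-1<T_{j+1}$. Since $T_{j+2}=T_{j+1}^e$, the window lies in $[T_j,T_{j+2}]$. By (\ref{forget}), we may take for $I_t$ the bits of $V_j,V_{j+1},V_{j+2}$.

We have $T_{j+4}=T_j^{e^4}\leq t^{e^4}$, so that $2^{\operatorname{card}I_t}\leq m_{j+2}^3\leq t^{O(1)}$. If a bit of $\bar I_t$ belongs to $I_{t'}$, then $j(t')\leq j+2$, and so $t'\leq T_{j+4}\leq t^{e^4}$. Finally, $G$ has at most $x^4$ elements up to $x$. The pyramid thus has finite memory, and
\begin{equation}\label{poly}
\sum_{i\in\bar I_t}k_i\leq t^{O(1)} .
\end{equation}

\medskip
\emph{4/ The mean length.} The first family contributes at most $t^4F(t/2)=O(t^{-3})F(t)$ to $L(\sigma_t)$. For the ticks of the window, we condition on $U_j$ and $U_{j+1}$. The change of variable $r=\psi(s)-\psi(t)$ is then fixed on the window. Let $s(r)$ be its inverse and $r_0$ its value at $t/2-1$. The function $\Phi(r)=F(s(r))$ is defined and increasing on $[r_0,1]$.

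A tick satisfies $r\equiv-\psi(t)$ modulo $1$, and this residue is uniform over $m_j$ equally spaced values. The mean of $\sum F(u)$, over the ticks under consideration, is therefore at most $1/m_j$ times the sum of $\Phi$ over a progression of step $1/m_j$ in $[r_0,1)$. As $\Phi$ increases, this is at most
\begin{equation}\label{riemann}
\int_{r_0}^1\Phi(r)\,dr+\frac{\Phi(1)}{m_j}.
\end{equation}
The last term is $O(t^{-3})F(t)$, because $m_j\geq t^3$ and $\Phi(1)\leq F(t+1)$.

Put $\Lambda=\ln\Phi$. By (\ref{clock}), at $s=s(r)$ we have
\[
\Lambda'=\frac{1+1/(2s)}{\psi'},\qquad
\Lambda''=-\frac{1}{2s^2\psi'^2}-\frac{(1+1/(2s))\,\psi''}{\psi'^3}=-\frac{1+o(1)}{2s^2}.
\]
For $s_0$ large, it follows that $\Lambda'(0)=1+\delta$ with $0\leq\delta\leq1/(2t)$, and that $\Lambda''\leq-2/(5t^2)$ on $[r_0,1]$. Taylor's formula gives
\[
\Phi(r)\leq F(t)\exp\Big((1+\delta)r-\frac{r^2}{5t^2}\Big)\leq F(t)\,e^{(1+\delta)r}\Big(1-\frac{r^2}{5t^2}+\frac{r^4}{50t^4}\Big).
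\]
Now
\begin{gather*}
\int_{-\infty}^1e^{(1+\delta)r}dr=\frac{e^{1+\delta}}{1+\delta}=e\Big(1+\frac{\delta^2}2+O(\delta^3)\Big),\\
\int_{-\infty}^1r^2e^{(1+\delta)r}dr=e+O(\delta),\qquad\int_{-\infty}^1r^4e^{(1+\delta)r}dr=O(1).
\end{gather*}
We insert these in (\ref{riemann}), allow for the rounding of $u$ to $\hat u$, and add the first family. This yields
\begin{equation}\label{mean}
\mathbb{E}\,L(\sigma_t)\leq eF(t)\Big(1+\frac1{8t^2}-\frac1{5t^2}+O(t^{-3})\Big).
\end{equation}

\medskip
\emph{5/ Conclusion.} Apply Proposition \ref{purify}. By (\ref{poly}) the added length is $O(t^{-3})F(t)$. Since $\frac15-\frac18>\frac1{20}$, Relations (\ref{fit}) and (\ref{mean}) give, for $s_0$ large and all $t\in G$,
\[
D(\sigma_t^*)\leq D(\pi_t),\qquad L(\sigma_t^*)\leq eF(t)\Big(1-\frac1{20t^2}\Big).
\]
Given $\pi$, let $t$ be the least element of $G$ with $L(\pi)\leq F(t)$. Then $D(\sigma^*_t)\leq D(\pi)$. If $t=s_0$, the length of $\sigma_t^*$ is at most $C=eF(s_0)$. If not, the minimality of $t$ implies $F(t)\leq(1+O(t^{-3}))L(\pi)$, and so $L(\sigma^*_t)\leq eL(\pi)$.
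\end{proof}

Consider now the energies $\omega^\lambda=D+\lambda L$, for $\lambda>0$. Denote by $\omega^\lambda(H)$ their infimum over the cuts of a hierarchy $H$, and by $\omega^\lambda_*$ their infimum over all partitions. Relation (\ref{match}) has the following immediate consequence.

\begin{corollary}\label{energy}
For every fidelity there exists a hierarchy $H$ such that
\[
\omega^\lambda(H)\leq e\,\omega^\lambda_*+CW\lambda\qquad\text{for all }\lambda>0 .
\]
\end{corollary}

The $h$-increasingness was used only once, for Relation (\ref{anti}). Without it, the doubling of Section \ref{example} cannot be improved.

\begin{proposition}\label{four}
Let $R<4$ and $C'>0$. There exist a grid and a function $D$ satisfying axiom ii) such that no pyramid matches every $\pi$ by a level $\sigma$ with $D(\sigma)\leq D(\pi)$ and $L(\sigma)\leq\max\{RL(\pi),C'\}$.
\end{proposition}

\begin{proof}
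We encode deterministic bidding, and then follow the lower bound given in \cite{CKNY08}. On a fine grid, let $\pi_p$, $0\leq p\leq M$, be drawn by $p$ vertical lines, no line being used twice. Put $x(\pi)=\max\{p:\pi\leq\pi_p\}$ and $D=M-x$.

Suppose that a pyramid with top $\{E\}$ has the property. Along it, $x$ takes values $0=x_0<x_1<\dots<x_r=M$. Let $S_i=x_1+\dots+x_i$. The level that matches $\pi_{x_i+1}$ refines $\pi_{x_1},\dots,\pi_{x_{i+1}}$. Therefore
\[
x_{i+1}\leq S_{i+1}\leq\max\{R(x_i+1),C'\}\leq R'\max\{x_i,x^*\},
\]
for some $R'<4$ and $x^*\geq1$ which do not depend on $M$. When $i<r$ and $x_i\geq x^*$, the ratio $y_i=S_{i+1}/S_i$ (with $y_0=\infty$) satisfies
\[
1\leq y_i\leq R'(1-1/y_{i-1})\leq\min\{R',\,R'y_{i-1}/4\}.
\]
The number of such indices $i$ is thus bounded in terms of $R'$. Then $x_r$ is bounded independently of $M$, which is absurd for $M$ large.
\end{proof}

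\section{Mumford and Shah energy}

In this section $D$ is given by (\ref{MS}). To treat the square and the grid together, we let $\|\cdot\|$ be either the Euclidean norm or the $\ell^1$ norm of the plane, with dual norm $\|\cdot\|_*$. The symbol $\ell$ denotes length measured with $\|\cdot\|$, and $L(\pi)=\ell(K(\pi))$. For a partition of the grid, the $\ell^1$ norm gives back the digital length.

\subsection{Nested cuts}

Lower bounds for all cuts reduce to lower bounds for nested ones. This is the causality theorem of \cite{GCL06,SK12}, in a form which does not need the hierarchy to be finite.

\begin{lemma}\label{nested}
Let $\pi_1,\dots,\pi_p$ be cuts of a hierarchy, and let $\lambda_1>\dots>\lambda_p>0$. There exist cuts $\kappa_1\geq\dots\geq\kappa_p$ such that $\omega^{\lambda_i}(\kappa_i)\leq\omega^{\lambda_i}(\pi_i)$ for all $i$.
\end{lemma}

\begin{proof}
For two cuts, $\kappa\wedge\kappa'$ and $\kappa\vee\kappa'$ are the cuts obtained by taking at each point the smaller and the larger of the two classes. These operations are distributive, so that the $\pi_i$ generate a finite lattice $\mathcal L$ of cuts. Taken together, $\kappa\wedge\kappa'$ and $\kappa\vee\kappa'$ have the same classes as $\kappa$ and $\kappa'$, with the same multiplicities. Moreover $\omega^\lambda$ is a sum over the classes.

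Let $\kappa,\kappa'$ minimize $\omega^\lambda,\omega^{\lambda'}$ in $\mathcal L$, with $\lambda>\lambda'$. Since $L(\kappa')\leq L(\kappa\wedge\kappa')$, we have
\[
\omega^\lambda(\kappa\vee\kappa')-\omega^\lambda(\kappa)=\omega^\lambda(\kappa')-\omega^\lambda(\kappa\wedge\kappa')\leq\omega^{\lambda'}(\kappa')-\omega^{\lambda'}(\kappa\wedge\kappa')\leq0 .
\]
Hence $\kappa\vee\kappa'$ also minimizes $\omega^\lambda$. We can thus choose nested minimizers, from $i=p$ down to $i=1$.
\end{proof}

\subsection{An edge that must be redrawn}

We now build a shape $A$ whose successive approximations have lengths roughly proportional to $1,2,3,\dots$. The difficulty is to prevent \emph{any} partition from reusing a coarse contour in a finer one. For this we build, together with the edge, functions which increase along it and whose gradients get smaller and smaller near it. The idea comes from Whitney's function that is not constant on an arc of critical points \cite{Whi35}.

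\begin{proposition}\label{edge}
There exist a set $A\subset E$, a number $q>0$ and, for $k\geq1$, polygons $A_k$, open sets $Z_k\supseteq Z_{k+1}$, smooth functions $\varphi_k$, and scales $\lambda_k$ decreasing to $0$, such that
\begin{itemize}
\item[a)] $\|\nabla\varphi_n\|_*\leq(1+1/k)/k$ on $Z_k$, for all $n\geq k$;
\item[b)] $\ell(\partial A_k\cap E)\leq(q+o(1))k$ and $|A\triangle A_k|\leq\lambda_k$;
\item[c)] if $B$ has finite perimeter and $|B\triangle A_k|\leq5k^2\lambda_k$, then for all $n\geq k$
\[
\int_{\partial^*B\cap Z_k}\|\nabla\varphi_n\|_*\,d\ell\geq q-\frac1k .
\]
\end{itemize}
\end{proposition}

\begin{proof}
At stage $k$, the set $Z_k$ is a finite union of open rectangles with disjoint closures contained in $E$. In each rectangle, $\partial A_k$ reduces to a median, called the \emph{axis}. Orient it with $A_k$ on the left, by a vector $\tau$ with $\|\tau\|=1$. On the rectangle, $\nabla\varphi_k$ is constant, and
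\begin{equation}\label{calib}
\nabla\varphi_k\cdot\tau=\|\nabla\varphi_k\|_*=1/k .
\end{equation}
We start with the upper half $A_1$ of the square, and with $\varphi_1(x,y)=x$. For $Z_1$ we take an arbitrarily thin rectangle of axis $(\frac14,\frac34)\times\{\frac12\}$. Put $\varepsilon_k=2^{-k-3}$ and $\lambda_0=1$. Stage $k+1$ is obtained in three steps.

\medskip
\emph{1/ Choice of the scale.} Shorten each axis at both ends, removing a total length at most $\varepsilon_k$. Call \emph{cores} the closed segments that remain. Choose a smooth function $0\leq\chi_k\leq1$, compactly supported in $Z_k$, and equal to $1$ on an open neighbourhood $Y_k$ of the cores. Put $J_k=\det(\nabla\chi_k,\nabla\varphi_k)$. Choose $0<\lambda_k\leq\lambda_{k-1}/2$ such that
\begin{equation}\label{scale}
5k^2\lambda_k\sup|J_k|\leq1/k .
\end{equation}

\medskip
\emph{2/ Zigzags.} Consider a core of direction $\tau$. The line $\{v:\nabla\varphi_k\cdot v=1/(k+1)\}$ passes through $k\tau/(k+1)$, which is interior to the unit ball. It therefore meets the unit sphere at two vectors $\tau_+,\tau_-$, of which $k\tau/(k+1)$ is a strict convex combination.

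Divide the core into small equal pieces, and replace each piece by two \emph{legs}, of directions $\tau_+$ and $\tau_-$. The length is multiplied by $(k+1)/k$. The zigzag is a simple curve, since $\varphi_k$ increases strictly along it. We take the pieces so small that the triangles they form with their legs lie in $Y_k$, and have total area at most $\lambda_k/2$. The new curve bounds $A_{k+1}$.

\medskip
\emph{3/ Flattening the function.} Shorten each leg at both ends, removing a total length at most $\varepsilon_k$. What remains will be the new axes. For a leg of direction $\tau'$, choose a vector $\eta$ with $\eta\cdot\tau'=\|\eta\|_*=1/(k+1)$. Since $\nabla\varphi_k\cdot\tau'=1/(k+1)$ as well, there is an affine function $u$, of gradient $\eta-\nabla\varphi_k\neq0$, which vanishes on the leg.

Let $0\leq z\leq1$ be a smooth function of the orthogonal projection on the line of the leg, equal to $1$ on the new axis and compactly supported inside the leg. Let $g$ be smooth and compactly supported in $\mathbb{R}$, with $g(v)=v$ near $0$ and $-1/(3k)\leq g'\leq1$. Define $\varphi_{k+1}$ by adding to $\varphi_k$, for each leg, the correction $\delta\,z\,g(u/\delta)$.

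For $\delta>0$ small, the corrections have disjoint compact supports in $Y_k$. On each support,
\[
\nabla\varphi_{k+1}=(1-\theta)\nabla\varphi_k+\theta\eta+O(\delta),\qquad\theta=z\,g'(u/\delta)\in[-1/(3k),1].
\]
Hence, for $\delta$ small,
\begin{equation}\label{grad}
\|\nabla\varphi_{k+1}\|_*\leq(1+1/k)/k\qquad\text{on }Z_k .
\end{equation}
On a thin enough rectangle around the new axis, $\nabla\varphi_{k+1}=\eta$. We take these rectangles with disjoint closures in $Y_k$, and meeting $\partial A_{k+1}$ only along their axes. They form $Z_{k+1}$, and (\ref{calib}) holds at stage $k+1$.

\medskip
We now check the three statements. For a), take $x\in Z_k$, and let $i\leq n$ be the largest index with $x\in Z_i$. If $i=n$, use (\ref{calib}). If not, then $\varphi_n=\varphi_{i+1}$ near $x$, and we use (\ref{grad}) at stage $i\geq k$.

For b), let $kq_k$ be the total length of the axes at stage $k$, and $c_k$ that of the cores. Then $q_1=\frac12$ and
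\[
q_k-2\varepsilon_k\leq q_{k+1}\leq c_k/k\leq q_k .
\]
So $q_k$ decreases to a limit $q\geq\frac14$. Outside the axes, $\partial A_k\cap E$ has length at most $\frac12+2\sum\varepsilon_i<1$. Since $|A_k\triangle A_{k+1}|\leq\lambda_k/2$, the $A_k$ converge in area to a set $A$ with $|A\triangle A_k|\leq\lambda_k$.

For c), note that $\varphi_n-\varphi_k$ is compactly supported in $Y_k$, where $\nabla\chi_k=0$. Hence $\det(\nabla\chi_k,\nabla\varphi_n)=J_k$ for all $n\geq k$. The Gauss--Green formula gives
\[
\int_BJ_k=\int_{\partial^*B}\chi_k\,\nabla\varphi_n\cdot\tau\,d\ell\leq\int_{\partial^*B\cap Z_k}\|\nabla\varphi_n\|_*\,d\ell ,
\]
where $\tau$ is the oriented tangent of norm $1$. For $B=A_k$ and $n=k$, the equality and (\ref{calib}) show that $\int_{A_k}J_k\geq c_k/k\geq q$. For $B$ as in c), Relation (\ref{scale}) then gives $\int_BJ_k\geq q-1/k$.
\end{proof}

Call a partition \emph{$k$-faithful} when some union $B$ of its classes satisfies $|B\triangle A_k|\leq5k^2\lambda_k$. Inequality c) then holds with the frontier of the partition in place of $\partial^*B$. For the binary image $f=1_A$ we have
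\begin{equation}\label{two}
\omega_*^{\lambda_k}\leq(q+o(1))k\lambda_k,\qquad\text{and}\qquad D(\pi)\leq k^2\lambda_k\ \Rightarrow\ \pi\text{ is $k$-faithful.}
\end{equation}
The first relation follows from b), by using the partition $\{A_k,E\setminus A_k\}$. For the second, let $B$ be the union of the classes on which the mean of $f$ exceeds $\frac12$. The squared error is at least $\frac14$ on $B\triangle A$, so that $|B\triangle A|\leq4D(\pi)$.

The next lemma is a geometric version of the dual argument of \cite{CKNY08} for randomized bidding.

\begin{lemma}\label{dual}
Let $a$ be an integer and $n=a^2$. Put $\mu_k=\frac1k-\frac1{k+1}$ for $a\leq k<n$, and $\mu_n=\frac1n$, so that $\sum k\mu_k\leq1+\ln a$. If $\kappa_a\geq\dots\geq\kappa_n$ and each $\kappa_k$ is $k$-faithful, then, uniformly as $a\to\infty$,
\[
\sum_{k=a}^n\mu_k\,\ell\big(K(\kappa_k)\cap Z_1\big)\geq(e-o(1))\,q\ln a .
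\]
\end{lemma}

\begin{proof}
The sets $K_k=K(\kappa_k)\cap Z_1$ increase with $k$. For $x\in K_n$, let $s=s(x)\geq a$ be the first index with $x\in K_s$, and $i\leq n$ the last index with $x\in Z_i$. Multiply inequality c) by $\ln\frac{k+1}k$, and sum over $a\leq k\leq n$. The right-hand sides add up to at least $(q-1/a)\ln a$.

On the left, the point $x$ is counted for $s\leq k\leq i$ only. If this range is not empty, then by a) and the inequality $\ln y\leq y/e$, its total weight is at most
\[
\frac{1+1/i}{i}\,\ln\frac{i+1}{s}\leq\frac{(1+1/a)^2}{e\,s}.
\]
It remains to observe that $\int_{K_n}d\ell/s(x)=\sum_k\mu_k\,\ell(K_k)$.
\end{proof}

\subsection{The factor $e$ is optimal}

\begin{theorem}\label{sharp}
Consider the piecewise constant Mumford and Shah energy.
\begin{enumerate}
\item For the binary image $1_A$ of the Euclidean square,
\[
\min_H\ \limsup_{\lambda\to0}\ \frac{\omega^\lambda(H)}{\omega^\lambda_*}=e,
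\]
where the minimum is over all hierarchies.
\item For all $R<e$ and $C'>0$, there is a binary image on a grid such that every hierarchy $H$ satisfies $\omega^\lambda(H)>R\,\omega_*^\lambda+C'\lambda$ for some $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<R<R'<e$ and $C'>0$. Suppose that a hierarchy $H$ satisfies
\begin{equation}\label{absurd}
\omega^{\lambda_k}(H)\leq R\,\omega_*^{\lambda_k}+C'\lambda_k\qquad\text{for all }a\leq k\leq a^2 .
\end{equation}
If $a$ is large, then (\ref{two}) and Lemma \ref{nested} provide nested cuts $\kappa_k$ with $\omega^{\lambda_k}(\kappa_k)\leq R'qk\lambda_k$. Thus $D(\kappa_k)\leq k^2\lambda_k$, so that $\kappa_k$ is $k$-faithful, and $L(\kappa_k)\leq R'qk$. Lemma \ref{dual} gives $R'(1+\ln a)\geq(e-o(1))\ln a$. Hence (\ref{absurd}) is impossible for all large $a$.

\medskip
1/ Take the Euclidean norm. By the above, the upper limit is at least $e$ for every $H$. On the other hand, a partition with $\omega^{\lambda_k}\leq k^2\lambda_k$ is $k$-faithful, and has length at least $(q-o(1))k$, by a) and c). The ratio $\omega^\lambda_*/\lambda$, which is monotone, therefore tends to infinity as $\lambda\to0$. The hierarchy of Corollary \ref{energy} then has an upper limit at most $e$.

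\medskip
2/ Take the $\ell^1$ norm, fix $a$ large, and let $n=a^2$. Let $A_k^N$ be the union of the pixels whose centres lie in $A_k$, all centres being shifted by one small generic vector. A side of $A_k$ of length $l$ crosses at most $Nl+2$ segments between neighbouring centres. For $N$ large we thus have, for all $k\leq n$,
\[
\ell(\partial A_k^N\cap E)\leq\ell(\partial A_k\cap E)+1,\qquad|A_k^N\triangle A_k|\leq\lambda_n .
\]
Take for image the indicator of $A_n^N$. By b), $|A_n^N\triangle A_k|\leq3\lambda_k$ and $|A_n^N\triangle A_k^N|\leq4\lambda_k$. Both relations (\ref{two}) therefore hold on the grid for $a\leq k\leq n$, with an $o(1)$ that does not depend on $a$ or $N$. So (\ref{absurd}) is again impossible.
\end{proof}

\subsection{Climbing from an optimum}

A natural way of building a hierarchy is to segment as well as possible at a fine scale, and then to merge. On the image $1_A$ this can lose an arbitrarily large factor, however the merging is done.

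\begin{proposition}\label{climb}
Consider the image $1_A$ of the Euclidean square. Let $0<\varepsilon<\frac12$, let $n$ be large enough in terms of $\varepsilon$, and put $k=\lceil2\varepsilon n\rceil$. For every hierarchy $H$,
\[
\omega^{\lambda_n}(H)\leq(1+\varepsilon)\,\omega_*^{\lambda_n}\quad\Rightarrow\quad\omega^{\lambda_k}(H)\geq\frac1{5\varepsilon}\,\omega_*^{\lambda_k}.
\]
\end{proposition}

\begin{proof}
Suppose that the implication fails. As above, (\ref{two}) and Lemma \ref{nested} provide cuts $\kappa_k\geq\kappa_n$, respectively $k$-faithful and $n$-faithful, with
\[
L(\kappa_n)\leq(1+\varepsilon+o(1))qn,\qquad L(\kappa_k)\leq(\tfrac25+o(1))qn .
\]
By a) and c), $K(\kappa_n)$ has length at least $(1-o(1))qn$ inside $Z_n$. Hence its subset $K(\kappa_k)$ has length at most $(\varepsilon+o(1))qn$ outside $Z_n$. Apply c) to $\kappa_k$, and bound the integrand by a), separately outside and inside $Z_n$. We obtain
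\[
q-o(1)\leq\frac{\varepsilon qn}{k}+\frac25\,q\leq\frac9{10}\,q,
\]
which is false for $n$ large.
\end{proof}

\section{Vector data}

When the channels of an image are combined with fixed weights, as in (\ref{MS}), the factor is $e$. In \cite{SK12}, one pyramid is used first for the luminance and then for the chrominance. If the weights may be chosen after the pyramid is built, one wishes to match several fidelities at once.

\begin{corollary}\label{vector}
Let $D_1,\dots,D_p$ be fidelities on the same space. There exists a pyramid such that every partition $\pi$ is matched by a level $\sigma$ with
\[
D_c(\sigma)\leq D_c(\pi)\ \ (1\leq c\leq p),\qquad L(\sigma)\leq\max\{pe\,L(\pi),\,pCW\}.
\]
In this statement about levels, the factor $pe$ cannot be lowered, even for the fidelities (\ref{MS}) of $p$ binary channels of the Euclidean square, and whatever constant replaces $pCW$.
\end{corollary}

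\begin{proof}
In the proof of Theorem \ref{main}, the index $t$ of the level that matches $\pi$ depends only on $L(\pi)$. It thus suffices to overlay the $p$ pyramids, level by level.

Conversely, place $p$ vertical translates of the edge of Proposition \ref{edge} at the heights $c/(p+1)$, with disjoint rectangles $Z_1$. Let channel $c$ be the indicator of the region above edge $c$. Suppose that a pyramid has the property with a factor $R$ in place of $pe$.

Let $\kappa_k$ be its coarsest level such that $D_c\leq\lambda_k$ for all $c$. By b), each of these $p$ conditions is met by a level of length at most $(Rq+o(1))k$, and the finest of these levels meets them all. Hence $\kappa_k$ exists and $L(\kappa_k)\leq(Rq+o(1))k$. The $\kappa_k$ are nested, and $k$-faithful for each edge. Adding the $p$ inequalities of Lemma \ref{dual}, and letting $a\to\infty$, we find $R\geq pe$.
\end{proof}

\section{Conclusion}

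The axiom of $h$-increasingness was devised for finding the best cut of a given hierarchy. For fidelities that do not grow under refinement, it also lowers the price of a pyramid from $4$ to $e$, and for the Mumford and Shah energy nothing better is possible. Three questions are left open. Can the additive term of Corollary \ref{energy} be removed for that energy in the square? Can a pyramid of factor $e$ be computed efficiently? And with several channels, how much do non-horizontal cuts gain over the factor $pe$?

\begin{thebibliography}{99}

\bibitem{AW86} N.~Alon and D.~B.~West, The Borsuk--Ulam theorem and bisection of necklaces, \emph{Proc. Amer. Math. Soc.} 98 (1986), 623--628.

\bibitem{AFP00} L.~Ambrosio, N.~Fusco and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{AR22} A.~Arutyunova and H.~R\"oglin, The price of hierarchical clustering, arXiv:2205.01417, 2022.

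\bibitem{CKNY08} M.~Chrobak, C.~Kenyon, J.~Noga and N.~E.~Young, Incremental medians via online bidding, \emph{Algorithmica} 50 (2008), 455--478; arXiv:cs/0504103.

\bibitem{GCL06} L.~Guigues, J.-P.~Cocquerez and H.~Le~Men, Scale-sets image analysis, \emph{Int. J. Comput. Vision} 68 (2006), 289--317.

\bibitem{KS14} B.~R.~Kiran and J.~Serra, Global-local optimizations by hierarchical cuts and climbing energies, \emph{Pattern Recognition} 47 (2014), 12--24.

\bibitem{KS15} B.~R.~Kiran and J.~Serra, Braids of partitions, \emph{Proc. Int. Symp. on Mathematical Morphology}, 2015.

\bibitem{KLM94} G.~Koepfler, C.~Lopez and J.-M.~Morel, A multiscale algorithm for image segmentation by variational method, \emph{SIAM J. Numer. Anal.} 31 (1994), 282--299.

\bibitem{LNRW10} G.~Lin, C.~Nagarajan, R.~Rajaraman and D.~P.~Williamson, A general approach for incremental approximation and hierarchical clustering, \emph{SIAM J. Comput.} 39 (2010), 3633--3669.

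\bibitem{MS89} D.~Mumford and J.~Shah, Optimal approximations by piecewise smooth functions and associated variational problems, \emph{Comm. Pure Appl. Math.} 42 (1989), 577--685.

\bibitem{PB07} J.-H.~Pruvot and L.~Brun, Hierarchy construction schemes within the scale set framework, arXiv:0712.1878, 2007.

\bibitem{SG00} Ph.~Salembier and L.~Garrido, Binary partition tree as an efficient representation for image processing, segmentation, and information retrieval, \emph{IEEE Trans. Image Process.} 9 (2000), 561--576.

\bibitem{SK12} J.~Serra and B.~R.~Kiran, Climbing on pyramids, arXiv:1204.5383, 2012.

\bibitem{SS03} F.~W.~Simmons and F.~E.~Su, Consensus-halving via theorems of Borsuk--Ulam and Tucker, \emph{Math. Social Sci.} 45 (2003), 15--25.

\bibitem{Soi08} P.~Soille, Constrained connectivity for hierarchical image partitioning and simplification, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 30 (2008), 1132--1145.

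\bibitem{Whi35} H.~Whitney, A function not constant on a connected set of critical points, \emph{Duke Math. J.} 1 (1935), 514--517.

\end{thebibliography}

\end{document}
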